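# How Much Negative Introspection Is Enough? An NP–NEXPTIME Gap in the Satisfiability Problem for Modal Logic

Claude

*Autonomous unpublished manuscript*

### Abstract

The standard single-agent logics of knowledge and belief have *NP*-complete or *PSPACE*-complete satisfiability problems, and Halpern and Rêgo showed that the *NP*-complete ones are exactly those with negative introspection. We ask what happens if negative introspection may have up to $k$ exceptions, in the sense that each successor of a state sees all but at most $k$ of that state's successors. This condition is captured by one axiom. For each fixed $k$, we determine the complexity of K extended by this axiom and by any subset of the knowledge, positive introspection, and consistency axioms. Satisfiability is *NP*-complete if $k\le 1$ or positive introspection is included, and *NEXPTIME*-complete otherwise. We also show that *NP*-completeness passes to all consistent normal extensions exactly when $k=0$ or positive introspection is included.

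## 1 Introduction

The complexity of the standard logics of knowledge is well understood. Satisfiability is *PSPACE*-complete for K, T, and S4, and *NP*-complete for S5 [Ladner 1977]. Halpern and Rêgo [2006] traced the difference to negative introspection, the principle that an agent who does not know something knows that she does not know it. They later showed that every consistent logic extending K5, a family classified by Nagle and Thomason [1985], is *NP*-complete as well [Halpern and Rêgo 2007].

Negative introspection requires an agent to notice her ignorance even when a single counterexample separates her from knowledge. Suppose that we require her to notice it only when there are more than $k$ counterexamples. One might expect the complexity to return from *NP* to *PSPACE*. We show that, in the absence of positive introspection, the problem stays *NP*-complete for $k=1$ and becomes *NEXPTIME*-complete for every $k\ge2$.

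To be precise, let K be the least normal modal logic. Its axioms are the propositional tautologies and $(K\varphi\wedge K(\varphi\Rightarrow\psi))\Rightarrow K\psi$, and its rules are modus ponens and "from $\varphi$ infer $K\varphi$". We consider the following further axioms, numbered as in [Halpern and Rêgo 2006].

A3. $K\varphi\Rightarrow\varphi$ (knowledge)

A4. $K\varphi\Rightarrow KK\varphi$ (positive introspection)

A5$_k$. $\Big(\bigwedge_{i=0}^{k}\neg K\big((\varphi_0\wedge\dots\wedge\varphi_{i-1})\Rightarrow\varphi_i\big)\Big)\Rightarrow K\neg K(\varphi_0\wedge\dots\wedge\varphi_k)$ (negative introspection with $k$ exceptions)

A6. $\neg K(\mathit{false})$ (consistency)

The conjunct for $i=0$ is $\neg K\varphi_0$, so A5$_0$ is ordinary negative introspection. A5$_1$ is
$$(\neg K\varphi\wedge\neg K(\varphi\Rightarrow\psi))\Rightarrow K\neg K(\varphi\wedge\psi).$$
In general, A5$_k$ says that an agent who knows none of the $k+1$ steps of an argument knows that she does not know the conjunction of its claims.

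For K together with A5$_k$ and any subset of A3, A4, and A6, the complexity of satisfiability is as follows. The first column is due to Halpern and Rêgo.

| | $k=0$ | $k=1$ | fixed $k\ge2$ |
|---|---|---|---|
| with A4 | *NP*-complete† | *NP*-complete† | *NP*-complete† |
| without A4 | *NP*-complete† | *NP*-complete | *NEXPTIME*-complete |

A dagger means that every consistent normal extension is *NP*-complete too. In the other two cases there are undecidable normal extensions, which we do not claim to be finitely axiomatizable. Since $\mathit{NP}\ne\mathit{NEXPTIME}$, the gap in the second row is unconditional. Moreover, unless $\mathit{PSPACE}=\mathit{NEXPTIME}$, adding A5$_2$ to K or T makes reasoning harder than assuming no introspection at all.

Other weakenings of negative introspection have been studied, such as its restriction to true facts or to possible facts [Koutras and Zikos 2009]. We know of no earlier treatment of A5$_k$. The closest general results concern frames defined by universal Horn sentences, which include the Euclidean frames. There, every nontrivial satisfiability problem is *NP*-complete or *PSPACE*-complete [Hemaspaandra and Schnoor 2008; Michaliszyn and Otop 2012]. For $k\ge1$, the frame condition for A5$_k$ is universal but has a disjunctive conclusion, and universal conditions in general can lead to undecidability [Hemaspaandra and Schnoor 2011]. So these results do not give even decidability in our setting.

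Our lower bound uses a tiling problem, and works by forcing different paths to end at the same state. Kazakov and Pratt-Hartmann [2009] use this idea for graded modal logic over transitive frames. We have neither counting operators nor transitivity. Instead, we write a formula that uses up all $k$ exceptions at chosen places, after which the frame condition forces both new edges and the uniqueness of successors.

## 2 Modal Logic with Approximate Introspection

Formulas are built from a countably infinite set of primitive propositions using $\neg$, $\wedge$, and $K$. We write $L\varphi$ for $\neg K\neg\varphi$, $K^i$ for $i$ nested occurrences of $K$, and $|\varphi|$ for the length of $\varphi$. A *normal logic* is a set of formulas that contains K and is closed under its two rules and under substitution. The *satisfiability problem* for a logic asks whether a given formula is consistent with it.

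A *frame* is a pair $(S,\mathcal K)$, where $\mathcal K$ is a binary relation on a nonempty set $S$ of states. A *structure* $M=(S,\pi,\mathcal K)$ also assigns truth values to the primitive propositions at each state. Let $\mathcal K(x)=\{y:(x,y)\in\mathcal K\}$, and let $\mathcal K(X)=\bigcup_{x\in X}\mathcal K(x)$. If $y\in\mathcal K(x)$, then $x$ *sees* $y$, and $y$ is a *successor* of $x$. Truth is defined in the usual way, with $(M,x)\models K\varphi$ iff $\varphi$ holds at all successors of $x$. A frame *validates* a formula if the formula holds at all states of all structures based on the frame.

Call $\mathcal K$ *$k$-Euclidean* if
$$|\mathcal K(x)-\mathcal K(y)|\le k\quad\text{whenever } y\in\mathcal K(x).$$
The $0$-Euclidean relations are the Euclidean ones. Summing along a path shows that, in a $k$-Euclidean frame,
$$|\mathcal K(x)-\mathcal K(y)|\le jk\quad\text{if $y$ is reachable from $x$ in at most $j$ steps.}\tag{1}$$

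Let $r$, $t$, and $s$ stand for reflexivity, transitivity, and seriality (every state has a successor). They correspond to A3, A4, and A6, respectively. For $C\subseteq\{r,t,s\}$, let $\mathcal M_k^C$ be the class of $k$-Euclidean structures with the properties in $C$. Let $\Lambda_k^C$ be the least normal logic containing A5$_k$ and the axioms corresponding to $C$.

**Theorem 2.1:** *A frame validates A5$_k$ iff it is $k$-Euclidean. The logic $\Lambda_k^C$ is sound and complete with respect to $\mathcal M_k^C$.*

**Proof:** Suppose that the antecedent of A5$_k$ holds at $x$. Then $x$ has successors $u_0,\dots,u_k$ such that $\varphi_i$ is the first of $\varphi_0,\dots,\varphi_k$ to fail at $u_i$. These states are distinct. If the frame is $k$-Euclidean, every successor of $x$ sees one of them, so the consequent holds at $x$.

Conversely, suppose that $x$ sees $y$ and also sees distinct states $u_0,\dots,u_k$ that $y$ does not see. Make $p_i$ false exactly at $u_i$. Then A5$_k$ fails at $x$ with $\varphi_i=p_i$. This proves the first claim, and soundness follows.

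For completeness, take the canonical structure of $\Lambda_k^C$. It satisfies every consistent formula, makes every theorem true everywhere, and has the properties in $C$ [Fagin, Halpern, Moses, and Vardi 1995]. Suppose that it contains states $x,y,u_0,\dots,u_k$ as in the previous paragraph. Since $y$ does not see $u_i$, there is a formula $\alpha_i$ that is false at $u_i$ such that $K\alpha_i$ is true at $y$. Since the $u_i$ are distinct maximal consistent sets, there is a formula $\beta_i$ that is true at $u_i$ and false at every other $u_j$. Put $\varphi_i=\alpha_i\vee\neg\beta_i$. Then $\varphi_i$ fails at $u_j$ iff $i=j$, and $K(\varphi_0\wedge\dots\wedge\varphi_k)$ holds at $y$. So an instance of A5$_k$ fails at $x$, a contradiction. ∎

## 3 The Results

Two theorems establish the table in the introduction.

**Theorem 3.1:** *Fix $k\ge0$ and $C\subseteq\{r,t,s\}$. Satisfiability in $\mathcal M_k^C$ is NP-complete if $k\le1$ or $t\in C$. It is NEXPTIME-complete if $k\ge2$ and $t\notin C$.*

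**Theorem 3.2:** *Fix $k\ge0$ and $C\subseteq\{r,t,s\}$. If $k=0$ or $t\in C$, then every consistent normal extension of $\Lambda_k^C$ has an NP-complete satisfiability problem. Otherwise, $\Lambda_k^C$ has continuum many normal extensions, some of them undecidable.*

By Theorem 2.1, the problem in Theorem 3.1 is the satisfiability problem for $\Lambda_k^C$. For $k=0$, both theorems are due to Halpern and Rêgo [2006, 2007], so assume that $k\ge1$. All the claims of *NP*-hardness hold because a consistent normal logic agrees with propositional logic on formulas without $K$. We prove the upper bounds of Theorem 3.1, then its lower bound, and then Theorem 3.2.

### 3.1 The upper bounds

Suppose that $M=(S,\pi,\mathcal K)\in\mathcal M_k^C$ and $(M,s_0)\models\varphi$. Let $n=|\varphi|$. Let $\Psi$ consist of *true* and the formulas $\neg\psi$ such that $K\psi$ is a subformula of $\varphi$. Thus $|\Psi|\le n$. A *$\chi$-state* is a state at which $\chi$ is true in $M$.

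We begin with a form of the standard selection argument (compare [Hemaspaandra and Schnoor 2008, Lemma 3.6]). Call $W\subseteq S$ *adequate* if there are sets $W_0\subseteq\dots\subseteq W_n=W$ with $s_0\in W_0$ such that, for all $i<n$ and $x\in W_i$,

(a) $\mathcal K(x)\cap W\subseteq W_{i+1}$, and

(b) for each $\chi\in\Psi$, if $x$ sees a $\chi$-state, then it sees one in $W$.

**Lemma 3.3:** *If $W$ is adequate, then $\varphi$ holds at $s_0$ in the restriction $M|W$. Moreover, $\varphi$ is satisfied in a structure in $\mathcal M_k^C$ whose set of states is $W$.*

**Proof:** We show by induction that a subformula of $\varphi$ of modal depth at most $n-i$ has the same truth value in $M$ and $M|W$ at each $x\in W_i$. Only subformulas $K\psi$ need attention, and for these $i<n$. If $K\psi$ holds at $x$ in $M$, then it holds in $M|W$ by (a) and the induction hypothesis. If it fails in $M$, then (b) gives a $\neg\psi$-state in $\mathcal K(x)\cap W$. This state lies in $W_{i+1}$, so it falsifies $\psi$ in $M|W$ too.

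Restriction preserves reflexivity, transitivity, and the $k$-Euclidean property. If $s\in C$, add a loop at each state of $M|W$ that has no successor. This also preserves these three properties. By (b) with $\chi=\mathit{true}$, no loop is added in $W_{n-1}$, so the induction is unaffected. ∎

A *$j$-sample* of $X\subseteq S$ is obtained by choosing, for each $\chi\in\Psi$, $j+1$ of the $\chi$-states in $X$, or all of them if there are fewer. It has at most $(j+1)n$ elements. If $Y$ is a $j$-sample of $X$ and $\chi\in\Psi$, then:
$$\text{if $|X-\mathcal K(x)|\le j$ and $x$ sees a $\chi$-state in $X$, then $x$ sees a $\chi$-state in $Y$.}\tag{2}$$

This already settles the transitive case. Let $W$ consist of $s_0$ and a $k$-sample of $\mathcal K(s_0)$. If $t\in C$, then every $x\in W$ satisfies $\mathcal K(x)\subseteq\mathcal K(s_0)$ and $|\mathcal K(s_0)-\mathcal K(x)|\le k$. By (2), $W$ is adequate, with all $W_i$ equal to $W$. It has at most $(k+1)n+1$ states.

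Without transitivity, condition (a) is the difficulty. A witness chosen far from $s_0$ may turn out to be seen by a state close to $s_0$, and then it needs witnesses of its own. We handle this by treating states with few successors and states with many successors separately. Put
$$m=k(n+2)+1,\qquad B=(2k+1)m+kn.$$
Define disjoint *levels* $P_0,\dots,P_n$ as follows. Let $P_0=\{s_0\}$. A state in $P_i$ is *large* if it has at least $B-ki$ successors, and *small* otherwise. Let $P_{i+1}$ consist of those successors of small states of $P_i$ that are not in $P_0\cup\dots\cup P_i$. Let $P$ be the union of the levels. Clearly $|P|\le(n+1)B^n$. With one exception, the bound is much better.

**Lemma 3.4:** *If $k=1$, then $|P|\le1+nB^4$.*

**Proof:** Let $x$ be a small state of level $i<n$. All its successors have level at most $i+1$. Let $c(x)$ be the number that have level $i+1$, and let $b(x)$ be the number of the others. Call $x$ *branching* if it has at least two small successors of level $i+1$.

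Consider a path $x_0,\dots,x_j$ of small states with $x_i\in P_i$ for each $i$, where $j<n$. We claim that it contains at most three branching states. For $i<j$, the state $x_{i+1}$ sees all but at most one of the successors of $x_i$. Hence
$$b(x_{i+1})\ge b(x_i)+c(x_i)-1.$$
Since $c(x_i)\ge1$, the value of $b$ never decreases along the path, and it increases after each branching state.

Suppose that $x_g$ is the second branching state and that $g<i<j$. Then $b(x_i)\ge2$, so $x_{i+1}$ sees a state $a$ of level at most $i$. All but at most one of the successors of $x_{i+1}$ are therefore successors of $a$. If $a$ is small, its successors have level at most $i+1$. If $a$ is large, each of its successors has at least $B-i-1$ successors. In neither case can a successor of $a$ be a small state of level $i+2$. So $x_{i+1}$ is not branching. Thus only $x_{g+1}$ can be branching after $x_g$, which proves the claim.

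A path of this kind and of a given length is determined by the choices made at its branching states. So there are at most $B^3$ such paths of length $j$. Every small state in $P_j$ ends one of them, and hence $|P_{j+1}|\le B^4$. ∎

The next lemma deals with what lies beyond the large states. Let $\gamma=1+k+\dots+k^n$.

**Lemma 3.5:** *There is an adequate set of size at most*
$$|P|\,\big(1+2\gamma+n\gamma^2+\gamma\, mn(m+k)\big).$$

**Proof:** Let $V$ be the set of large states in $P$. For each $v\in V$, we first find a set $A_v\subseteq\mathcal K(v)$ of $m$ states such that any two distinct members see each other. Take $(2k+1)m$ successors of $v$, and join two distinct ones by an undirected edge if either fails to see the other. Any $j$ of them span at most $kj$ edges. So every nonempty subgraph has a vertex of degree at most $2k$, and the graph can be properly colored with $2k+1$ colors. Take $A_v$ inside a largest color class.

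Let $A=\bigcup_{v\in V}A_v$ and $U=\mathcal K(A)$. Since $m>k(n+2)$, (1) and the $k$-Euclidean property give the following fact.

$(*)$ If $x$ is reachable from $v\in V$ in at most $n+2$ steps, then $x$ sees a member of $A_v$, and consequently $|\mathcal K(x)-U|\le k$.

For $X\subseteq S$, put $X^{(0)}=X$ and $X^{(i+1)}=X^{(i)}\cup(\mathcal K(X^{(i)})-U)$. Let $Q\subseteq U$ be the union of

- the set $P\cap U$;
- a $0$-sample of $\mathcal K(x)\cap U$, for each $x\in V^{(n)}$; and
- a $k(n+3)$-sample of $\mathcal K(a)$, for each $a\in A$.

Define
$$W_i=P_0\cup\dots\cup P_i\cup V^{(i)}\cup Q^{(i)},\qquad W=W_n.$$
Passing from $X$ to $X^{(n)}$ adds no state of $U$, and $V\subseteq P$. Hence $W\cap U=Q\subseteq W_0$.

We check adequacy. Let $x\in W_i$, where $i<n$. If $x$ is a small state of level at most $i$, then $\mathcal K(x)\subseteq W_{i+1}$, which gives both (a) and (b). Otherwise $x\in V^{(i)}\cup Q^{(i)}$, so $\mathcal K(x)-U\subseteq W_{i+1}$. Together with $W\cap U\subseteq W_0$, this gives (a). It also gives (b) for witnesses outside $U$.

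So suppose that $x$ sees a $\chi$-state $y\in U$. If $x\in V^{(i)}$, then the sample of $\mathcal K(x)\cap U$ contains a $\chi$-state, as required. If $x\in Q^{(i)}$, then there are $v\in V$ and $a\in A_v$ such that $x$ is reachable from $a$ in at most $i+1\le n$ steps. Thus $y$ is reachable from $v$ in at most $n+2$ steps, and by $(*)$ it sees some $a'\in A_v$. Either $a'=a$ or $a'$ sees $a$. Since $y\in U$, some $a''\in A$ sees $y$. Going from $a''$ through $y$, $a'$, and $a$, we reach $x$ in at most $n+3$ steps. By (1),
$$|\mathcal K(a'')-\mathcal K(x)|\le k(n+3).$$
Now $x$ sees the $\chi$-state $y\in\mathcal K(a'')$, so by (2) it sees a $\chi$-state in the sample of $\mathcal K(a'')$. This proves (b).

Finally, $(*)$ applies to every state of $V^{(n)}\cup Q^{(n)}$. So $|V^{(n)}|\le\gamma|P|$ and $|Q^{(n)}|\le\gamma|Q|$. Since $k(n+3)+1=m+k$, we also have $|Q|\le|P|(1+n\gamma+mn(m+k))$. The bound follows. ∎

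If $k=1$, then $\gamma=n+1$, and Lemmas 3.3–3.5 give a satisfying structure of size polynomial in $n$. For fixed $k\ge2$, they give one of size $2^{O(n\log n)}$. If $t\in C$, we found one of linear size. In each case, an algorithm can guess the structure and then check the frame conditions and the truth of $\varphi$, in time polynomial in $n$ and the size of the structure. This proves the upper bounds in Theorem 3.1.

### 3.2 The lower bound

Fix $k\ge2$. We reduce from the following *NEXPTIME*-complete tiling problem (see [Börger, Grädel, and Gurevich 1997, Section 6.1]). An instance consists of a finite set $D$ of tiles, relations $T_1,T_2\subseteq D\times D$, and a word $w_0\dots w_{n-1}\in D^n$ with $n\ge1$. A solution is a map $\tau:\mathbb Z_{2^n}\times\mathbb Z_{2^n}\to D$ such that $\tau(i,0)=w_i$ for $i<n$ and, for all $i$ and $j$,
$$(\tau(i,j),\tau(i+1,j))\in T_1,\qquad(\tau(i,j),\tau(i,j+1))\in T_2.$$

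We store the tiles at the leaves of a binary tree. From each leaf, two chains of states carry its tile along the tree to the leaves with which it must be compared. The frame condition will prevent these chains from straying onto other copies of the tree.

**The intended frame.** Let $h=2n+1$. The *nodes* are the binary strings of length at most $h$, viewed as an undirected tree with root $\varepsilon$. Those of length $h$ are *leaves*, and the others are *inner* nodes. Read a leaf as a triple $u=(b,i,j)$, where $b$ is its first bit and $i,j\in\mathbb Z_{2^n}$. Put
$$u^1=(1-b,\,i+1,\,j),\qquad u^2=(1-b,\,i,\,j+1).$$
For $e\in\{1,2\}$, the leaves $u$ and $u^e$ differ in their first bit. So the simple path between them passes through the root and has length $2h$. When $u$ and $e$ are understood, we write it as $u=z_0,z_1,\dots,z_{2h}=u^e$.

The frame $G$, with relation $\mathcal G$, has three kinds of states.

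- Each node sees itself and its neighbors in the tree. A leaf $u$ also sees the states $[u,1,1]$ and $[u,2,1]$ defined next.
- For each leaf $u$, each $e\in\{1,2\}$, and $1\le j<2h$, there is a *courier* $[u,e,j]$. It sees itself, $z_j$, and $z_{j+1}$. If $j+1<2h$, it also sees $[u,e,j+1]$.
- So far, each node or courier $v$ has three or four successors. We give $v$ enough *padding states* of its own to bring its number of successors to exactly $k+2$. Each of them sees just itself and $v$.

The last step is where we need $k\ge2$.

**Lemma 3.6:** *$G$ is reflexive and $k$-Euclidean. If $v$ is a node or courier and $v'\ne v$ is a successor of $v$, then $|\mathcal G(v)-\mathcal G(v')|=k$.*

**Proof:** For the second claim, it suffices to show that $\mathcal G(v)\cap\mathcal G(v')$ has exactly two elements. There are four cases.

- If $v$ and $v'$ are adjacent nodes, or $v'$ is a padding state, the intersection is $\{v,v'\}$.
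- If $v$ is a leaf $u$ and $v'=[u,e,1]$, it is $\{v',z_1\}$.
- If $v=[u,e,j]$ and $v'=[u,e,j+1]$, it is $\{v',z_{j+1}\}$.
- If $v=[u,e,j]$ and $v'\in\{z_j,z_{j+1}\}$, it is $\{z_j,z_{j+1}\}$.

The last three cases use the fact that $z_0,\dots,z_{2h}$ are distinct. The first claim follows, since all states see themselves and a padding state has only two successors. ∎

**The formula.** Color a node by its length and last bit, giving the root a color of its own. Color a courier $[u,e,j]$ by $(e,j)$, and color a padding state by its index among the padding states of its owner. Use disjoint sets of colors for the three kinds. There are $O(n)$ colors, and distinct successors of any state have distinct colors. Encode the states of $G$ in the natural way by bit strings of a common length $\ell=O(n)$.

We use primitive propositions $p_i$, $c_\kappa$, $f_\kappa$, $q_{\kappa,i}$, and $t_a$, where $1\le i\le\ell$, $\kappa$ is a color, and $a\in D$. Call a truth assignment to them *good* if the following conditions hold.

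- The values of $p_1,\dots,p_\ell$ encode a state $v$ of $G$, called the *label*.
- $c_\kappa$ is true iff $v$ has color $\kappa$.
- $f_\kappa$ is true iff $v$ has a successor of color $\kappa$. In that case, $q_{\kappa,1},\dots,q_{\kappa,\ell}$ encode this successor.
- Exactly one $t_a$ is true, and $a$ is called the *tile*. If $v$ is a leaf $(b,i,0)$ with $i<n$, then the tile is $w_i$.

Goodness can be checked in polynomial time. So the Cook–Levin construction yields, in polynomial time, a propositional formula $\theta$ with auxiliary propositions such that an assignment is good iff it extends to one satisfying $\theta$.

Let $\sigma$ be the conjunction, over all $\kappa$ and $i$, of
$$f_\kappa\Leftrightarrow Lc_\kappa,\qquad q_{\kappa,i}\Rightarrow K(c_\kappa\Rightarrow p_i),\qquad\neg q_{\kappa,i}\Rightarrow K(c_\kappa\Rightarrow\neg p_i).$$
Let *leaf* and *courier* be the disjunctions of the $c_\kappa$ over the colors of leaves and of couriers, respectively. Let $\rho$ be the conjunction, over all $a\in D$ and $e\in\{1,2\}$, of
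$$t_a\Rightarrow K(\mathit{courier}\Rightarrow t_a),\qquad(t_a\wedge c_{(e,2h-1)})\Rightarrow K\Big(\mathit{leaf}\Rightarrow\bigvee_{a':(a,a')\in T_e}t_{a'}\Big).$$
Finally, let *start* say that the label is the node $0$, a child of the root, and put
$$\varphi=\mathit{start}\wedge\bigwedge_{i=0}^{3h+2}K^i(\theta\wedge\sigma\wedge\rho).$$
This formula can be constructed in polynomial time.

**Lemma 3.7:** *If the instance has a solution, then $\varphi$ is satisfied in a structure based on $G$. If $\varphi$ is satisfied in any $k$-Euclidean structure, then the instance has a solution.*

**Proof:** Given a solution $\tau$, label each state of $G$ by itself. Give the leaf $(b,i,j)$ the tile $\tau(i,j)$, and give each courier $[u,e,j]$ the tile of $u$. Give inner nodes arbitrary tiles, and give each padding state the tile of its owner. Extend these assignments so that $\theta$ holds. Then $\sigma$ holds everywhere, because the successors of each state have distinct colors. Any state that sees a courier has that courier's tile, and the only leaf seen by $[u,e,2h-1]$ is $u^e$. So $\rho$ holds everywhere, and $\varphi$ holds at the node $0$.

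Conversely, suppose that $M=(S,\pi,\mathcal K)$ is $k$-Euclidean and $(M,s_0)\models\varphi$. Every state $x$ within $3h+2$ steps of $s_0$ has a tile and a label $\lambda(x)$. If $x$ is within $3h+1$ steps, then $\theta$ and $\sigma$ ensure that
$$\{\lambda(y):y\in\mathcal K(x)\}=\mathcal G(\lambda(x)).\tag{3}$$
Let $x$ be within $3h$ steps of $s_0$, and let its label be a node or courier. We claim the following.

(i) If $y,y'\in\mathcal K(x)$, $\lambda(y)\ne\lambda(x)$, and $\lambda(y')\in\mathcal G(\lambda(y))$, then $y$ sees $y'$.

(ii) If $\lambda(x)$ is an inner node and $v$ is one of its neighbors in the tree, then $x$ has exactly one successor labeled $v$.

For (i), Lemma 3.6 gives $k$ labels in $\mathcal G(\lambda(x))-\mathcal G(\lambda(y))$. By (3), each of them labels a successor of $x$, and $y$ sees no state with any of these labels. This accounts for all $k$ exceptions allowed to $y$. Since $y'$ has none of these labels, $y$ sees $y'$.

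For (ii), existence follows from (3). Choose another neighbor $v'$ of $\lambda(x)$, and a successor $y$ of $x$ labeled $v'$. Then $v$ is one of the $k$ labels in $\mathcal G(\lambda(x))-\mathcal G(v')$. If two successors of $x$ were labeled $v$, then $y$ would miss at least $k+1$ successors of $x$.

We now find a copy of the tree in $M$. Let $x_\varepsilon$ be a successor of $s_0$ labeled $\varepsilon$. It sees itself, by (i) applied at $s_0$ with $y=y'=x_\varepsilon$. Suppose that $u$ is an inner node and that $x_u$ is defined and sees itself. For each child $v$ of $u$, let $x_v$ be the successor of $x_u$ labeled $v$. By (i) applied at $x_u$, the state $x_v$ sees both itself and $x_u$. This defines $x_u$ for all nodes $u$, within $h+1$ steps of $s_0$. By (ii), we obtain:

(iii) If $u$ is an inner node and $v$ is its parent or child, then $x_v$ is the only successor of $x_u$ labeled $v$.

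Fix a leaf $u$ and $e\in\{1,2\}$. Put $y_0=x_u$. For $1\le j<2h$, use (3) to choose a successor $y_j$ of $y_{j-1}$ labeled $[u,e,j]$. All these states are within $3h$ steps of $s_0$. We show by induction that $y_j$ sees $x_{z_{j+1}}$ for $0\le j<2h$.

This holds for $j=0$, since $z_1$ is the parent of $u$. Let $j\ge1$, and suppose that $y_{j-1}$ sees $x_{z_j}$. By (i) applied at $y_{j-1}$, the state $y_j$ also sees $x_{z_j}$. By (3), $y_j$ has a successor $y'$ labeled $z_{j+1}$. By (i) applied at $y_j$, the state $x_{z_j}$ sees $y'$. Since $z_j$ is an inner node, (iii) gives $y'=x_{z_{j+1}}$, completing the induction.

In particular, $y_{2h-1}$ sees $x_{u^e}$. By $\rho$, all the $y_j$ have the tile of $x_u$, and so the tiles of $x_u$ and $x_{u^e}$ are related by $T_e$. Let $\tau(i,j)$ be the tile of $x_{(b,i,j)}$, where $b$ is the parity of $i+j$. Increasing either coordinate by $1$ modulo $2^n$ flips this parity, so $\tau$ respects $T_1$ and $T_2$. By $\theta$, it also meets the initial condition. ∎

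If $t\notin C$, every structure based on $G$ belongs to $\mathcal M_k^C$, since $G$ is reflexive and hence serial. Thus $\varphi$ is satisfiable in $\mathcal M_k^C$ iff the instance has a solution. This completes the proof of Theorem 3.1. ∎

### 3.3 Extensions

**Proof of Theorem 3.2:** Suppose first that $t\in C$, and let $\Lambda$ be a consistent normal extension of $\Lambda_k^C$. A *strict chain* is a sequence $x_0,\dots,x_j$ in which each state sees the next but is not seen by it. In a transitive frame, $x_1,\dots,x_{j-1}$ are then distinct successors of $x_0$ that $x_j$ does not see. So strict chains in transitive $k$-Euclidean frames have at most $k+2$ states.

Segerberg [1971] proved that, for each $d$, every normal extension of the logic of transitive frames whose strict chains have at most $d$ states is complete with respect to its finite frames (see also [Chagrov and Zakharyaschev 1997]). By Theorem 2.1, this applies to $\Lambda$. Hence $\varphi$ is consistent with $\Lambda$ iff it holds at the root $s_0$ of a structure based on a finite rooted frame $F$ that validates $\Lambda$. Here *rooted* means that all states are reachable from $s_0$. Such an $F$ is transitive and $k$-Euclidean.

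Up to isomorphism, there are finitely many frames with at most $k+1$ states. Suppose that $F$ has more, so that $|\mathcal K(s_0)|>k$. Choose $x\in\mathcal K(s_0)$ for which $Z=\mathcal K(x)$ is minimal under inclusion. Then $Z$ is nonempty, and at most $k+1$ states lie outside it. Transitivity and minimality give $\mathcal K(z)=Z$ for all $z\in Z$. It follows that every state sees either all of $Z$ or none of it.

Thus $F$ has the form $E[j]$, where $E$ is a frame with at most $k+2$ states, having a distinguished state that sees just itself, and $E[j]$ results from replacing that state by $j\ge1$ copies, each of which sees all the copies. Identifying two copies is a bounded morphism from $E[j+1]$ onto $E[j]$, and so preserves validity. The set of $j$ for which $E[j]$ validates $\Lambda$ is therefore an initial segment of the positive integers, possibly empty or infinite. Since there are finitely many $E$, a fixed finite table records all these segments, as well as the frames with at most $k+1$ states that validate $\Lambda$.

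If $\varphi$ holds at $s_0$ in a structure based on $E[j]$, then $s_0$, the states outside $Z$, and a $0$-sample of $Z$ form an adequate set, with all $W_i$ equal. By Lemma 3.3, $\varphi$ is satisfiable on $E[j']$ for some $1\le j'\le\min(j,|\varphi|+1)$. So an *NP* algorithm can guess a structure of linear size on a frame allowed by the table, and evaluate $\varphi$ in it.

Now suppose that $k\ge1$ and $t\notin C$. For $m\ge3$, let $F_m$ be the frame on $\mathbb Z_m$ in which $a$ sees every state except $a+1$. It is reflexive and $1$-Euclidean, so it validates $\Lambda_k^C$. Every state is reachable from every state in exactly two steps; in particular, $a$ reaches $a+1$ through $a+2$. For $j\ge3$, let
$$\chi_j=\bigwedge_{i\in\mathbb Z_j}\Big(LLp_i\wedge KK\Big(p_i\Rightarrow\big(K\neg p_{i+1}\wedge\bigwedge_{i'\ne i}\neg p_{i'}\big)\Big)\Big).$$
This formula is satisfied on $F_j$ by making $p_i$ true exactly at $i$. Conversely, suppose that it is satisfied on $F_m$, and for each $i\in\mathbb Z_j$ choose a state $a_i$ satisfying $p_i$. These states are distinct, so $j\le m$. Since $a_i$ does not see $a_{i+1}$, we have $a_{i+1}=a_i+1$ for all $i\in\mathbb Z_j$. So $m$ divides $j$, and $m=j$.

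For nonempty $X\subseteq\{3,4,\dots\}$, let $\Lambda_X$ be the set of formulas validated by all $F_m$ with $m\in X$. This is a consistent normal extension of $\Lambda_k^C$, and $\chi_j$ is consistent with it iff $j\in X$. Hence the logics $\Lambda_X$ are pairwise distinct, and $\Lambda_X$ is undecidable whenever $X$ is. ∎
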